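# A SHORT PROOF OF TWO WEAK CONVERGENCE THEOREMS FOR EQUILIBRIUM PROBLEMS WITH NONSPREADING MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhompongsa, Takahashi and Yingtaweesittikul studied two iterations in a Hilbert space for solving simultaneously a monotone equilibrium problem, a monotone Lipschitz variational inequality and the fixed point problem of a nonspreading mapping. We give a short, self-contained proof of their two weak convergence theorems under the original hypotheses: the usual conditions on the bifunction, the existence of a common solution, and bounds on the parameters. Three inequalities with a free test point give both the decrease of the distance to each solution and the optimality of weak cluster points. One further inequality gives weak convergence and identifies the limit.

**Key Words and Phrases:** Equilibrium problem, extragradient method, nonspreading mapping, Fejér monotone sequence.

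**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\times C\to\mathbb R$, $A:C\to H$ and $S:C\to C$, put
$$
\begin{aligned}
EP(f)&=\{q\in C: f(q,z)\ge0\ \text{ for all } z\in C\},\\
VI(C,A)&=\{q\in C:\langle Aq,z-q\rangle\ge0\ \text{ for all } z\in C\},\\
F(S)&=\{q\in C:Sq=q\},
\end{aligned}
$$
and let $\Omega=F(S)\cap VI(C,A)\cap EP(f)$. We call $A$ *monotone* when $\langle Ax-Az,x-z\rangle\ge0$ for all $x,z\in C$. Following Kohsaka and Takahashi [8], we call $S$ *nonspreading* when
$$
2\|Sx-Sz\|^2\le\|Sx-z\|^2+\|x-Sz\|^2\qquad(x,z\in C).\tag{1.1}
$$

For nonexpansive $S$, Nadezhkina and Takahashi [11] approximated points of $F(S)\cap VI(C,A)$ by means of Korpelevich's extragradient step [9], and Tada and Takahashi [14] approximated points of $F(S)\cap EP(f)$. Dhompongsa, Takahashi and Yingtaweesittikul [7] treated all three problems together for nonspreading $S$. Their proof uses firm nonexpansiveness of the resolvent of $f$, Schu's lemma, Rockafellar's maximality theorem, Opial's condition, and a lemma of Takahashi and Toyoda [16].

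Later work provides general frameworks for such iterations, notably Svaiter's approximate resolvents [13] and the regular operator sequences of Cegielski, Reich and Zalas [5]. On that route one verifies a descent property and a demiclosedness property for each operator, and then shows that both survive composition and averaging. Opial's lemma gives weak convergence, and a separate result on projections identifies the limit.

In this paper we prove the theorems of [7] without these tools. We keep the classical plan of showing that the iterates are Fejér monotone and that their weak cluster points are solutions, and shorten it in two ways.

First, each of $f$, $A$ and $S$ contributes one inequality, valid at every test point $z\in C$. Taking $z\in\Omega$ gives descent. Taking $z$ arbitrary and passing to the limit in the *same* inequalities shows that cluster points lie in $\Omega$. No separate demiclosedness arguments are needed.

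Second, one estimate shows that every weak cluster point equals $\lim_nP_\Omega x_n$. This replaces the comparison of two subsequences, the Cauchy argument for the projections, and the identification of the two limits.

The ingredients have well-known sources. Lemma 2.1 combines Minty's argument [10], in its form for bifunctions [3], with the attractive points of Takahashi and Takeuchi [15]. Extragradient estimates with a free test point are standard in complexity analysis; see Nemirovski [12]. The statement of Lemma 2.2 is known (see [4], [16] and [2, Chapter 5]), and its proof below is a direct form of the asymptotic center calculation behind [1, Fact 3.3]. Our contribution is the shorter argument assembled from these ideas.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. For $x,y,z\in H$ and $\alpha\in\mathbb R$,
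$$
2\langle x-y,z-y\rangle=\|x-y\|^2+\|y-z\|^2-\|x-z\|^2,\tag{2.1}
$$
$$
\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2,\tag{2.2}
$$
$$
\langle x-P_Kx,z-P_Kx\rangle\le0\quad\text{if }z\in K.\tag{2.3}
$$
We use two textbook facts about weak convergence. A bounded sequence has a weak cluster point, and converges weakly if it has only one. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous.

The hypotheses on $f$ are the following, for all $x,y,z\in C$:

- **(A1)** $f(x,x)=0$;
- **(A2)** $f(x,y)+f(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$;
- **(A4)** $f(x,\cdot)$ is convex and lower semicontinuous.

Under these hypotheses, for each $x\in H$ and $\rho>0$ there is exactly one $u\in C$ with $f(u,y)+\rho^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$ [3, 6]. This says only that the iterations below can be run. The proofs apply to any sequences satisfying the stated relations and do not use this result.

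**Lemma 2.1.** *Suppose that $f$ satisfies (A1)–(A4), $A$ is monotone and continuous, and $S$ is nonspreading. A point $q\in C$ belongs to $\Omega$ if and only if*
$$
f(z,q)\le0,\qquad\langle Az,q-z\rangle\le0,\qquad\|q-Sz\|^2-\|q-z\|^2\le0\tag{2.4}
$$
*for all $z\in C$. Each left side is convex and lower semicontinuous in $q$. In particular, $\Omega$ is closed and convex.*

*Proof.* Let $g$ be either $f$ or the bifunction $(x,y)\mapsto\langle Ax,y-x\rangle$. The latter also satisfies (A1)–(A4), and its equilibria form $VI(C,A)$. If $q\in EP(g)$, then $g(\cdot,q)\le0$ by (A2). Conversely, if $g(\cdot,q)\le0$, then for $z\in C$, $0<t<1$ and $z_t=(1-t)q+tz$,
$$
0=g(z_t,z_t)\le(1-t)g(z_t,q)+t\,g(z_t,z)\le t\,g(z_t,z).
$$
Hence $g(q,z)\ge0$ by (A3).

If $Sq=q$, the third inequality in (2.4) is (1.1) with $x=q$. Conversely, that inequality at $z=q$ gives $Sq=q$. Finally, the first left side is convex and lower semicontinuous by (A4), and the other two are continuous and affine in $q$. $\square$

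**Lemma 2.2.** *Let $K\subset H$ be nonempty, closed and convex. Suppose that $\{\|x_n-z\|\}$ is nonincreasing for every $z\in K$, and that all weak cluster points of $\{x_n\}$ lie in $K$. Then there is $p\in K$ with $x_n\rightharpoonup p$ and $P_Kx_n\to p$.*

*Proof.* The sequence is bounded. Take any weakly convergent subsequence $x_{n_i}\rightharpoonup q$, so that $q\in K$. Put $\ell=\lim_n\|x_n-q\|^2$ and $p_m=P_Kx_m$. For $n\ge m$,
$$
\|(x_n-q)+(q-p_m)\|^2=\|x_n-p_m\|^2\le\|x_m-p_m\|^2\le\|x_m-q\|^2.
$$
Expand the left side and let $n=n_i\to\infty$. The cross term tends to $0$, leaving
$$
\ell+\|q-p_m\|^2\le\|x_m-q\|^2.
$$
The right side tends to $\ell$ as $m\to\infty$, so $p_m\to q$. Since $\{p_m\}$ does not depend on the subsequence, $q$ is the only weak cluster point. $\square$

## 3. Main results

The following statement is Theorem 3.1 of [7].

**Theorem 3.1.** *Suppose that $f$ satisfies (A1)–(A4), $A:C\to H$ is monotone and $k$-Lipschitz, $S:C\to C$ is nonspreading, and $\Omega\ne\emptyset$. Suppose also that*
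$$
0<a\le\lambda_n\le b<1/k,\qquad0<c\le\alpha_n\le d<1,\qquad0<r\le r_n.
$$
*Starting from $x_1\in C$, let $u_n\in C$, $y_n$, $v_n$ and $x_{n+1}$ satisfy*
$$
\begin{cases}
f(u_n,y)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[4pt]
y_n=P_C(u_n-\lambda_nAu_n),\qquad v_n=P_C(u_n-\lambda_nAy_n),\\[2pt]
x_{n+1}=\alpha_nSx_n+(1-\alpha_n)v_n.
\end{cases}\tag{3.1}
$$
*Then $x_n\rightharpoonup p$ for some $p\in\Omega$, and $P_\Omega x_n\to p$.*

*Proof.* **Step 1: three inequalities.** Fix $n$ and omit it from $x_n,u_n,y_n,v_n$. For every $z\in C$ we claim that
$$
\|x-u\|^2+2r_nf(z,u)\le\|x-z\|^2-\|u-z\|^2,\tag{3.2}
$$
$$
(1-bk)\big(\|u-y\|^2+\|y-v\|^2\big)+2\lambda_n\langle Az,y-z\rangle\le\|u-z\|^2-\|v-z\|^2,\tag{3.3}
$$
$$
\|Sx-Sz\|^2-\|Sx-z\|^2\le\|x-Sz\|^2-\|Sx-Sz\|^2.\tag{3.4}
$$
By (3.1) and (A2), $\langle x-u,z-u\rangle\le r_nf(u,z)\le-r_nf(z,u)$, and (2.1) turns this into (3.2). Inequality (3.4) is (1.1) rearranged. For (3.3), add (2.3) for $v$, tested at $z$, to (2.3) for $y$, tested at $v$:
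$$
\begin{aligned}
\langle u-v,z-v\rangle+\langle u-y,v-y\rangle
&\le\lambda_n\langle Ay,z-y\rangle+\lambda_n\langle Au-Ay,v-y\rangle\\
&\le\lambda_n\langle Az,z-y\rangle+\tfrac{bk}{2}\big(\|u-y\|^2+\|y-v\|^2\big).
\end{aligned}
$$
The second line uses monotonicity and the Lipschitz bound. By (2.1), twice the left side equals $\|v-z\|^2-\|u-z\|^2+\|u-y\|^2+\|y-v\|^2$. This proves (3.3).

**Step 2: take $z\in\Omega$.** Then $f(z,u_n)\ge0$ and $\langle Az,y_n-z\rangle\ge0$, so the sum of (3.2) and (3.3) gives
$$
\|v_n-z\|^2\le\|x_n-z\|^2-(1-bk)D_n,
$$
where $D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|y_n-v_n\|^2$. Since $Sz=z$, (3.4) reads $\|Sx_n-z\|\le\|x_n-z\|$. Hence, by (2.2), with $\delta=c(1-d)(1-bk)>0$,
$$
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\delta\big(D_n+\|Sx_n-v_n\|^2\big).\tag{3.5}
$$
Thus $\{\|x_n-z\|\}$ is nonincreasing and therefore convergent, so the subtracted term tends to $0$. Consequently,
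$$
x_n,\ u_n,\ y_n,\ v_n,\ Sx_n\ \text{ are bounded, and their pairwise differences tend to }0.\tag{3.6}
$$

**Step 3: take any $z\in C$.** Each right side in (3.2)–(3.4) has the form
$$
\|s_n-h\|^2-\|t_n-h\|^2=\langle s_n-t_n,s_n+t_n-2h\rangle,
$$
where $h$ is fixed and $s_n,t_n$ are two of the sequences in (3.6). So all three right sides tend to $0$. Discard the nonnegative first terms of (3.2) and (3.3). As $r_n\ge r$ and $\lambda_n\ge a$, each of
$$
f(z,u_n),\qquad\langle Az,y_n-z\rangle,\qquad\|Sx_n-Sz\|^2-\|Sx_n-z\|^2
$$
has upper limit at most $0$.

If $x_{n_i}\rightharpoonup q$, then $q\in C$, and $u_{n_i}$, $y_{n_i}$, $Sx_{n_i}$ also converge weakly to $q$ by (3.6). Weak lower semicontinuity now gives (2.4), so $q\in\Omega$ by Lemma 2.1. Lemma 2.2 with $K=\Omega$ finishes the proof. $\square$

The second theorem of [7] applies $S$ to $v_n$ rather than to $x_n$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, replace the last line of (3.1) by*
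$$
x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sv_n.
$$
*Then again $x_n\rightharpoonup p$ for some $p\in\Omega$, and $P_\Omega x_n\to p$.*

*Proof.* Keep (3.2) and (3.3), and use (3.4) with $v_n$ in place of $x_n$. For $z\in\Omega$ we have $\|Sv_n-z\|\le\|v_n-z\|$, so (2.2) gives (3.5) with $\|x_n-Sv_n\|^2$ in place of $\|Sx_n-v_n\|^2$. Therefore (3.6) and Step 3 hold with $Sv_n$ in place of $Sx_n$. $\square$

## 4. Applications

The four corollaries of [7] are contained in the following two statements.

**Corollary 4.1.** *Let $A$, $S$, $\lambda_n$, $\alpha_n$ be as in Theorem 3.1, and suppose that $K=F(S)\cap VI(C,A)\neq\emptyset$. Let $x_1\in C$, $y_n=P_C(x_n-\lambda_nAx_n)$ and $v_n=P_C(x_n-\lambda_nAy_n)$. For each of the two iterations*
$$
x_{n+1}=\alpha_nSx_n+(1-\alpha_n)v_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sv_n,
$$
*the sequence $\{x_n\}$ converges weakly to $\lim_nP_Kx_n\in K$.*

*Proof.* Apply Theorems 3.1 and 3.2 with $f=0$, $r_n=1$ and $u_n=x_n$. $\square$

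**Corollary 4.2.** *Let $f$, $S$, $r_n$, $\alpha_n$ be as in Theorem 3.1, and suppose that $K=F(S)\cap EP(f)\ne\emptyset$. Let $x_1\in C$, and let $u_n\in C$ satisfy the first line of (3.1). For each of the two iterations*
$$
x_{n+1}=\alpha_nSx_n+(1-\alpha_n)u_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Su_n,
$$
*the sequence $\{x_n\}$ converges weakly to $\lim_nP_Kx_n\in K$.*

*Proof.* Apply Theorems 3.1 and 3.2 with $A=0$, $k=1$ and $\lambda_n=1/2$, so that $v_n=y_n=u_n$. $\square$
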